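# Echo Factors in Diffusion Indexes with Sparse Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse diffusion indexes are commonly computed by fitting one LASSO-penalized principal component at a time and subtracting it from the data. We study the superfluous factors of this procedure when each step is solved exactly, with a unit-length factor and a common threshold $\psi_T$. With $r\ge2$ true factors, $n$ series and $T$ periods, the worst-case variance of the $k$th superfluous factor decays like $(\psi_T^2/T)\,k^{-(r+3)/(r-1)}$ until it reaches the noise level. The upper bound holds for every panel after averaging over dyadic blocks of $k$. The lower bound holds for $k$ up to order $n/\log n$, for one fixed, bounded and sparse loading distribution and every $\psi_T=o(\sqrt T)$.

Superfluous factors well above the noise level are nearly exact linear combinations of the true ones, and we call them echoes. Under stated conditions on the loadings and errors, we find the order of the penalty at which echoes make the Bai–Ng criteria inconsistent. We also construct panels in which polynomially many echoes precede a predictive factor that $r+1$ ordinary principal components recover.

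*Keywords:* Factor Models, Sparse Principal Components, Deflation, Lower Bounds

*JEL classifications:* C38, C53, C55.

## 1. Introduction

Forecasts from large panels usually start by summarizing the data in a few principal components (PC), as in Stock and Watson (2002). The PC estimator separates signal from noise at a predictable place. In a model with $r$ factors, no component after the $r$th is larger than the largest component of the errors. The criteria of Bai and Ng (2002) rely on this gap, and Liao, Tong, Wang, and Xiu (2026) describe in detail how the surplus components are governed by the noise.

Kristensen (2014) proposed replacing PC by sparse principal components (SPC), computed sequentially with the algorithm of Shen and Huang (2008). His Theorem 1 states that the first $r$ factors are consistent and that the variance of each later factor tends to zero. It gives no rate. He also leaves open whether existing methods for determining $r$ apply to SPC.

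Subtracting a sparse component from the data, known as deflation, has recognized side effects. Mackey (2008) shows that it can reintroduce components already removed. Camacho, Smilde, Saccenti, Westerhuis, and Bro (2021) show that it creates artifacts even in noise-free data. Kumar, Sarkar, Tian, and Zhang (2026) exhibit a barrier for methods that project out sparse components. On the positive side, Chen, Dong, Xu, and Zheng (2020) bound the errors of the first $r$ layers of a related procedure. To our knowledge, no earlier work determines how many artifacts arise or how large they are.

We answer both questions, in the worst case and up to constants, for the Shen–Huang criterion with a common threshold $\psi_T$ and exact minimization at each step. For $r\ge2$, the variance of the $k$th factor follows the law

$$\frac{\psi_T^2}{T}\,k^{-(r+3)/(r-1)}$$

beyond the true factors and down to the noise level. Theorem 1 proves the upper bound, averaged over blocks of $k$, for arbitrary data. Theorem 2 proves the matching lower bound for two classes of loading distributions. In particular, a noise-free panel of rank two can have at least order $n/\log n$ non-zero SPC factors. Theorems 3 and 4 draw the consequences for information criteria and for forecasting.

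The proofs view each SPC step as a projection of every series onto a slab. The exponent derives from the rate at which polytopes approximate a ball (Dudley, 1974; Bronshtein and Ivanov, 1975). The recursion in the upper bound is of a type familiar from greedy approximation (DeVore and Temlyakov, 1996).

Section 2 defines the estimator and Section 3 gives the main results. Section 4 constructs the example, Section 5 treats forecasting, and Section 6 concludes. All proofs are in the appendix.

## 2. Diffusion indexes

We observe the $T\times n$ matrix

$$X=F\Lambda'+e,\tag{1}$$

where $F$ is $T\times r$ of rank $r$. The loadings of series $i$ form the vector $\lambda_i\in\mathbb R^r$. Columns of $F$ and $\Lambda$ are written $\underline F_j$ and $\underline\lambda_j$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Let $P$ be the orthogonal projection onto the span of $F$, and let $Q=I-P$.

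The letters $c$ and $C$ denote positive constants that do not depend on $n$, $T$ or $k$. We abbreviate "with probability approaching one" by w.p.a.1. Variances are uncentered.

### 2.1. The PC benchmark

Define the noise level

$$\omega=\|e\|/\sqrt{nT}.$$

By Weyl's inequality, every PC factor after the $r$th has variance at most $\omega^2$. The error assumptions of Stock and Watson (2002) give $\omega\xrightarrow{p}0$, by their result (R2). Independent centered errors with bounded fourth moments give $\omega^2=O_p(1/n+1/T)$ (Latała, 2005).

### 2.2. The sparse estimator

**Definition 1.** *SPC factors. Let $\psi_T>0$ and $X_0=X$. For $k\ge1$ let*

$$(u_k,\gamma_k)=\underset{|u|=1,\ \gamma\in\mathbb R^n}{\operatorname{argmin}}\ \|X_{k-1}-u\gamma'\|_F^2+2\psi_T\sum_i|\gamma_i|,\qquad X_k=X_{k-1}-u_k\gamma_k'.\tag{2}$$

*Ties go to the lexicographically largest $u$. The estimates are $\hat{\underline\lambda}_k=\sqrt n\,\gamma_k/|\gamma_k|$ and $\widehat{\underline F}_k=|\gamma_k|u_k/\sqrt n$, both zero if $\gamma_k=0$. The variance of the $k$th factor is $\hat v_k=T^{-1}|\widehat{\underline F}_k|^2$.*

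Kristensen's Algorithm 1, which produces his numerical results, is alternating minimization of (2). His formal definition instead fixes the length of the loadings. The penalty is not scale invariant, so for a given $\psi_T$ these are different problems. Our results concern (2), and we make no claim about the other normalization. Like his theory, ours concerns global minimizers.

The effective size of the penalty is

$$\eta=\psi_T/\sqrt T.$$

A series $x$ receives a zero loading when $|u'x|\le\psi_T$. For a pure noise series and a given $u$, the left side is of order one. Reliable removal of irrelevant series therefore calls for $\psi_T\to\infty$.

## 3. Asymptotic properties

For $r\ge2$ put

$$\alpha=\frac{r+3}{r-1}.$$

We begin with an upper bound that needs no stochastic assumptions.

**Theorem 1.** *For every panel (1) and every $\psi_T>0$, with $C$ depending only on $r$:*

a. *$T^{-1}|Q\widehat{\underline F}_k|^2\le\omega^2$ for all $k$.*

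b. *If $r=1$, then $\hat v_k\le6\omega^2$ for all $k\ge2$.*

c. *If $r\ge2$, then for all $k\ge r$,*

$$\frac1k\sum_{j=k+1}^{2k}\hat v_j\le C\left(\eta^2k^{-\alpha}+\omega^2\right).$$

By part a, the uncentered $R^2$ of the $k$th factor on the true factors is at least $1-\omega^2/\hat v_k$. A superfluous factor with $\hat v_k\gg\omega^2$ is thus an *echo*: a nearly exact linear combination of the true factors. Part b rules out echoes in one-factor models. To show that part c cannot be improved, we use the following assumptions. We say that a measure *covers* a set if it dominates a positive multiple of Lebesgue measure on that set.

**Assumption 1.** *The panel. The number $r\ge2$ is fixed, $n,T\to\infty$, and*

a. *$T^{-1}F'F\xrightarrow{p}\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, where $\sigma_1\ge\dots\ge\sigma_r>0$.*

b. *The $\lambda_i$ are independent copies of a vector $z$ with a fixed law $\mu$ and $\mathbb E[zz']=I_r$.*

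c. *$\omega\xrightarrow{p}0$.*

No independence between $F$, $\Lambda$ and $e$ is required. We consider two regimes for the penalty. Both satisfy Kristensen's condition $\psi_T/T\to0$.

**Assumption 2.** *Non-vanishing penalty. $\eta\to\eta_0\in(0,\infty)$, and $\mu$ covers $\{z:z'\Sigma z\le4\eta_0^2\}$.*

**Assumption 3.** *Vanishing penalty. $\eta\to0$, and $\sigma_1>\dots>\sigma_r$.*

The covering condition in Assumption 2 holds for Gaussian loadings whose entries are independently set to zero with any probability below one. Under Assumptions 1 and 3, the first $r$ SPC factors are consistent in mean square up to sign, as (T7) shows. In that regime the lower bound uses a further condition, which Section 4 verifies in an example.

**Assumption 4.** *Loadings. Let $m_{jl}=\mathbb E[\operatorname{sgn}(z_j)z_l]$ for $j<l$.*

a. *Almost surely, $z_j=0$ implies $z_l=0$ for all $l>j$.*

b. *$m_{j,j+1}\ne0$ for all $j<r$.*

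c. *$\mu$ covers a ball around a point $z^*$ that has no zero coordinate and satisfies $\sum_{l>j}m_{jl}z_l^*=\operatorname{sgn}(z_j^*)$ for all $j<r$.*

**Theorem 2.** *Suppose that Assumption 1 holds, together with either Assumption 2 or Assumptions 3–4. Then w.p.a.1,*

$$\hat v_k\ge c\,\eta^2k^{-\alpha}-C\omega^2\qquad\text{for all }1\le k\le cn/\log n.$$

The exponent has a geometric explanation. Measured in units of $\psi_T$, step $k$ projects every series onto the slab $\{x:|u_k'x|\le1\}$. Without noise, the procedure stops only when all series lie in the unit ball of the factor space. An interval is a slab, which explains the case $r=1$. For $r\ge2$, any $k$ slabs leave corners of width about $k^{-1/(r-1)}$ and height about $k^{-2/(r-1)}$. A corner holds a share of about $1/k$ of the series. Cutting it off produces a factor with variance $\eta^2k^{-1}k^{-4/(r-1)}=\eta^2k^{-\alpha}$. The main task in the proof is to show that earlier projections and the noise cannot empty all the corners.

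We can now count the echoes. Let $K(g)=\min\{k\ge0:\hat v_{k+1}<g\}$ be the number of factors extracted before the variance first falls below $g$. Put

$$k^*(g)=(\eta^2/g)^{(r-1)/(r+3)},\qquad g_0=\omega^2+1/n.$$

**Corollary 1.** *Under the assumptions of Theorem 2, w.p.a.1:*

a. *$c\,k^*(g)\le K(g)\le C\,k^*(g)$ for all $g$ with $Cg_0\le g\le c\eta^2$.*

b. *For all $k$ with $r\le k\le c\,k^*(g_0)$,*

$$\frac1k\sum_{j=k+1}^{2k}\frac1n\sum_{i=1}^n|\hat\lambda_{ij}|\le Ck^{-1/2}.$$

The estimated loadings have mean square one. By part b, their average $\ell_1$ norm is no larger than that of a vector spread evenly over a share $O(1/k)$ of the series. Late echoes therefore look like factors specific to small groups of variables, although the model contains no such factors.

### 3.1. Determining the number of factors

Let $V(k)=\|X_k\|_F^2/(nT)$, and let $\hat k$ minimize

$$\log V(k)+k\,g_{nT}\tag{3}$$

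over $0\le k\le k_{\max}$. Alternatively, let $\tilde V(k)$ be the mean squared residual from least squares regressions of the series on the first $k$ SPC factors. Let $\tilde k$ minimize (3) with $\tilde V$ in place of $V$.

**Theorem 3.** *Suppose that Assumptions 1 and 3 hold, $\|e\|_F^2/(nT)\xrightarrow{p}\sigma_e^2\in(0,\infty)$, $g_{nT}\to0$ and $g_0/g_{nT}\xrightarrow{p}0$. Fix $k_{\max}>r$.*

a. *If $\psi_T^2/(Tg_{nT})\to0$, then $\hat k=r$ w.p.a.1.*

b. *If $\psi_T^2/(Tg_{nT})\to\infty$ and $\mu$ covers some ball, then $\hat k>r$ w.p.a.1.*

c. *If $\psi_T^2/(Tg_{nT})\to\infty$ and Assumption 4 holds, then $\hat k\ge\min\{k_{\max},c\,k^*(g_{nT})\}$ w.p.a.1. In this part $k_{\max}$ may also grow.*

d. *$\tilde k=r$ w.p.a.1, with no further condition on $\psi_T$.*

Suppose $n\asymp T$ and $\omega^2=O_p(1/T)$. The three $IC_p$ criteria have $Tg_{nT}\asymp\log T$, so the boundary for $\hat k$ lies at $\psi_T\asymp\sqrt{\log T}$. The first $r$ factors remain consistent for all $\psi_T=o(\sqrt T)$, a far wider range. The penalties reported in Kristensen's simulations with independent errors are below 2.8, so parts b and c do not conflict with his findings.

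Part d, which is in the spirit of Bai and Ng (2002, Corollary 2), gives a simple remedy: refit all loadings by least squares before evaluating the criterion.

## 4. An example

For every $r\ge2$ we construct a bounded and sparse law that satisfies Assumptions 1b and 4. Put

$$\beta=\frac{1}{2\sqrt{10}\,(r-1)},\qquad L=\frac2\beta,\qquad \mu=\tfrac12\mu_0+\tfrac12\mu_1.$$

Under $\mu_0$, draw $J$ uniformly from $\{1,\dots,r-1\}$. Let $(z_J,z_{J+1})$ be uniform on the four points $\pm\sqrt{2/5}\,(1,2)$ and $\pm\sqrt{2/5}\,(2,-1)$. Let the other coordinates be independent random signs. Under $\mu_1$, let $z$ be uniform on $[-L,L]^r$ with probability $3/L^2$, and zero otherwise.

Both laws have second moment matrix $I_r$. Under $\mu_0$ and given $J$, the only non-zero $\mathbb E[\operatorname{sgn}(z_j)z_l]$ with $j<l$ is the one with $(j,l)=(J,J+1)$, and it equals $1/\sqrt{10}$. Under $\mu_1$ all these expectations vanish. Hence $m_{j,j+1}=\beta$ and all other $m_{jl}$ are zero. Assumption 4c holds with $z^*=(1,1/\beta,\dots,1/\beta)'$, which is interior to the cube. Almost surely, either all coordinates of $z$ vanish or none does, which gives Assumption 4a.

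In this example an expected share of more than 49% of the series is irrelevant, and the law does not depend on $n$, $T$ or $\psi_T$. Take i.i.d. Gaussian factors with distinct variances and i.i.d. standard normal errors. The panel then satisfies Kristensen's Assumptions 1 and 2 for almost every draw of the loadings, and Theorem 2 applies to it for every $\psi_T=o(\sqrt T)$.

## 5. Forecasting

Echoes can also displace a useful factor. Append to the panel $q\le n$ series $H_t+\tilde e_{it}$, where all $H_t$ and $\tilde e_{it}$ are i.i.d. standard normal and independent of $(F,\Lambda,e)$. The new factor $H$ has sparse loadings when $q\ll n$.

**Theorem 4.** *Suppose that the original panel satisfies the assumptions of Theorem 2 and that $\psi_T^2/\log(nT)\to\infty$.*

a. *W.p.a.1, the first $\lfloor c\,k^*(\omega^2+q/n)\rfloor$ SPC factors of the enlarged panel have zero loadings on all appended series. Up to scale, they equal the SPC factors of the original panel.*

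b. *If $q\to\infty$ and $n\omega^2/q\xrightarrow{p}0$, the $R^2$ of $H$ on the first $r+1$ PC factors of the enlarged panel tends to one in probability.*

Take the example of Section 4 with $n\asymp T$, $q\to\infty$ and $q=o(\psi_T^2)$. Let $y_{t+h}=H_t+\varepsilon_{t+h}$, with $h\ge1$ and i.i.d. forecast errors independent of everything else. Then $r+1$ principal components recover the predictor. By contrast, the appended series play no part in a number of leading SPC factors of order $(\psi_T^2/q)^{(r-1)/(r+3)}$. Any forecast built from those factors and past values of $y$ coincides, w.p.a.1, with a forecast that is independent of $y_{T+h}$. No rule for selecting among them, including thresholded ridge regression, can repair this.

## 6. Concluding remarks

For the estimator of Definition 1, the statement that superfluous variances vanish can be sharpened to the block-averaged rate $\eta^2k^{-(r+3)/(r-1)}+\omega^2$. Neither the factor $\eta^2$ nor the exponent can be improved. The first term arises because each step subtracts shrunken loadings and so leaves part of the true factors in the data. Our bounds do not cover factor-specific penalties or Post-LASSO deflation, and we leave their rates open.

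## Appendix: Proofs

We first establish results (T1)–(T10) and then prove the theorems.

Write $d=r-1$, $\|\cdot\|_n=\|\cdot\|/\sqrt n$ for vectors and matrices, and $\langle a,b\rangle=a'b/n$. Let $S(x)=\operatorname{sgn}(x)(|x|-1)_+$, applied entrywise. Define

$$R_k=X_k/\psi_T,\qquad \ell_k=\gamma_k/\psi_T,\qquad G_k=\|\ell_k\|_n^2,\qquad \nu=\omega/\eta.$$

Then $\hat v_k=\eta^2G_k$ and $\|e/\psi_T\|_n=\nu$. Let $x_i^{(k)}$ be the $i$th column of $R_k$. Concentrating $\gamma$ out of (2), as in Journée, Nesterov, Richtárik, and Sepulchre (2010), gives

$$\ell_k=S(R_{k-1}'u_k),\qquad G_k=\max_{|u|=1}\|S(R_{k-1}'u)\|_n^2.\tag{A.1}$$

Hence $x_i^{(k)}=\Pi_kx_i^{(k-1)}$, where $\Pi_kx=x-S(u_k'x)u_k$ is the projection onto a slab. Each $\Pi_k$ is 1-Lipschitz and piecewise affine. Put $\Phi_k=\Pi_k\cdots\Pi_1$.

The vector $b_k=R_k'u_k$ has entries in $[-1,1]$, and $b_{ki}=\operatorname{sgn}(\ell_{ki})$ whenever $\ell_{ki}\ne0$. For a subspace $\mathcal V$, let $P_{\mathcal V}$ be the orthogonal projection onto it. It commutes with $\Pi_k$ if $u_k\in\mathcal V$.

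**(T1)** Under any sequence of the maps $\Pi_j$, the total distance travelled by a point $x$ is at most $(|x|^2-1)_+/2$.

*Proof.* A move of length $\tau>0$ lowers the squared norm by $2\tau+\tau^2$ and leaves the norm at least one. □

**(T2)** Let $\kappa_k=G_k+n^{-1}\sum_i|\ell_{ki}|$. Then $n^{-1}R_{k-1}\ell_k=\kappa_ku_k$. For every matrix $A$ with $T$ columns,

$$\|AR_k\|_n\le\|AR_{k-1}\|_n,\qquad\kappa_k|Au_k|^2\le\|AR_{k-1}\|_n^2.$$

In particular, $\|QR_k\|_n\le\nu$ and $\kappa_k|Qu_k|^2\le\nu^2$.

*Proof.* The case $\ell_k=0$ is trivial. Otherwise $u_k$ maximizes $u'R_{k-1}\ell_k$ on the unit sphere, and $\langle R_{k-1}'u_k,\ell_k\rangle=\kappa_k$. This gives the identity. It follows that $R_k=R_{k-1}(I-\ell_k\ell_k'/(n\kappa_k))$, and the last matrix has eigenvalues in $[0,1]$. Finally, $\kappa_k^2|Au_k|^2\le\|AR_{k-1}\|_n^2G_k$ and $G_k\le\kappa_k$. □

**(T3)** $\|R_k\|_n\le4^r(1+\nu)$ for all $k\ge r$.

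*Proof.* For $0\le k\le r$, let $\theta_k$ be the $(r-k+1)$th singular value of $R_k/\sqrt n$. Then $\theta_0\le\nu$ and $\theta_r=\|R_r\|_n$. By (T2), it suffices to show $\theta_{k+1}\le2+4\theta_k$ for $k<r$.

Put $N=\|R_k\|_n$. If $N\le2+4\theta_k$, the claim follows from (T2). Otherwise (A.1) gives $\sqrt{G_{k+1}}\ge N-1\ge N/2$. Let $M$ project onto the leading $r-k$ left singular vectors of $R_k$, and let $u=u_{k+1}$. By (T2), $|(I-M)u|\le2\theta_k/N<1$. Thus $\tilde u=Mu/|Mu|$ satisfies $\|uu'-\tilde u\tilde u'\|\le2\theta_k/N$. Now

$$R_{k+1}=(M-\tilde u\tilde u')R_k+(I-M)R_k+(\tilde u\tilde u'-uu')R_k+ub_{k+1}'.$$

The first term has rank at most $r-k-1$. The others have $\|\cdot\|_n$-norms at most $\theta_k$, $2\theta_k$ and $1$. □

**(T4)** Let $E_k=n^{-1}\sum_i(|Px_i^{(k)}|-1)_+^2$. Then $E_k\le E_{k-1}-G_k+2\nu^2$.

*Proof.* Write $p=Pu_k$ and $w=Qu_k$. For a given $i$, put $x=x_i^{(k-1)}$, $y=Px$ and $\ell=\ell_{ki}$. Let $\bar y$ be the point of the unit ball nearest to $y$. We have $\ell\,p'y=\ell^2+|\ell|-\ell\,w'x$ and $\ell\,p'\bar y\le|\ell|$. Hence

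$$(|y-\ell p|-1)_+^2\le|y-\bar y-\ell p|^2\le|y-\bar y|^2-\ell^2+2\ell\,w'x.$$

By (T2), the average of $\ell\,w'x$ over $i$ is $\kappa_k|w|^2\le\nu^2$. □

**(T5)** If $r\ge2$ and $\nu\le1$, then $E_k\le C(k^{-4/d}+\nu^{8/(d+4)})$ for all $k\ge r$, with $C$ depending only on $r$.

*Proof.* By (T3), $E_k\le r\|R_k\|_n^2\le C$. Let $\tau_i=(|Px_i^{(k)}|-1)_+$, and draw $u$ uniformly from the unit sphere of the span of $F$. Suppose $\tau_i>0$ and the angle between $u$ and $Px_i^{(k)}$ is at most $\sqrt{\tau_i/(1+\tau_i)}$. Then $u'x_i^{(k)}\ge1+\tau_i/2$. Averaging the objective in (A.1) over $u$ therefore gives

$$G_{k+1}\ge\frac cn\sum_i\tau_i^2\Big(\frac{\tau_i}{1+\tau_i}\Big)^{d/2}.$$

The indices with $\tau_i^2\ge E_k/2$ contribute at least half of $E_k$. For them, $\tau_i/(1+\tau_i)\ge c\sqrt{E_k}$, because $E_k$ is bounded. Thus $G_{k+1}\ge c_1E_k^{1+d/4}$ for some $c_1>0$, and (T4) yields

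$$E_{k+1}\le E_k-c_1E_k^{1+d/4}+2\nu^2.$$

Define $\theta$ by $c_1\theta^{1+d/4}=4\nu^2$. While $E_k>\theta$, we have $E_{k+1}\le E_k(1-c_1E_k^{d/4}/2)$, so $E_{k+1}^{-d/4}\ge E_k^{-d/4}+c_1d/8$. Once $E_k\le\theta+2\nu^2$, the recursion keeps it there. The two bounds give the claim. □

The lower bound rests on the following property. For an $r$-dimensional subspace $W$, write $\bar x(z)=P_WFz/\psi_T$.

**Property D.** There are an $r$-dimensional subspace $W$, a unit vector $a\in W$ and an integer $1\le k_0\le r$ with the following properties. Put $\mathcal A=\{y\in W:a'y=1\}$ and $y_i=\Phi_{k_0}\bar x(\lambda_i)$. For constants $\rho>0$, $C$ and $0<\delta\le1/2$:

- (D1) $\|(I-P_W)F\Lambda'/\psi_T\|_n\le C\nu$.
- (D2) For every $y\in\mathcal A$ with $|y-a|\le\delta$, and every $\epsilon\in[C(\log n/n)^{1/d},\delta]$, at least $\rho n\epsilon^d$ indices satisfy $y_i\in\mathcal A$ and $|y_i-y|\le\epsilon$.

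Let $\xi_i=x_i^{(0)}-\bar x(\lambda_i)$ and $\mathcal V=W+\operatorname{span}(u_1,\dots,u_k)$. Under (D1), the matrix with columns $\xi_i$ has $\|\cdot\|_n$-norm at most $C\nu$. Since $\Phi_k$ is 1-Lipschitz and commutes with $P_{\mathcal V}$,

$$|P_{\mathcal V}x_i^{(k)}-\Phi_k\bar x(\lambda_i)|\le|P_{\mathcal V}\xi_i|,\qquad\frac1n\sum_i|P_{\mathcal V}\xi_i|^2\le C(r+k)\nu^2.\tag{A.2}$$

**(T6)** Under Property D, $G_{k+1}\ge ck^{-\alpha}-C\nu^2$ for $k_0\le k\le cn/\log n$.

*Proof.* Let $\Psi=\Pi_k\cdots\Pi_{k_0+1}$ and $\mathcal N=\{a,\pm u_{k_0+1},\dots,\pm u_k\}$. The set $\mathcal N$ has at most $2k$ elements.

*Step 1: a Lipschitz function.* For each $y\in\mathcal A$ there is a $v\in\mathcal N$ with $v'\Psi y=1$. Indeed, take $v=a$ if $y$ never moves, and otherwise use the last slab that moves it. For any such $v$,

$$\phi(y):=\sqrt{|\Psi y|^2-1}=|\Psi y-v|.$$

Since $\Psi$ is piecewise affine, any segment in $\mathcal A$ splits into finitely many closed intervals, on each of which a single $v$ works. Hence $\phi$ is 1-Lipschitz on $\mathcal A$.

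*Step 2: the image has no holes.* Let $D=\{y\in\mathcal A:|y-a|\le\delta\}$, and let $\pi$ be the orthogonal projection onto the affine space $\mathcal A$. By (T1), every $y\in D$ satisfies

$$|\pi\Psi y-y|\le|\Psi y-y|\le\delta^2/2\le\delta/2.$$

If $\zeta\in\mathcal A$ and $|\zeta-a|\le\delta/2$, the continuous map $y\mapsto\zeta+y-\pi\Psi y$ therefore sends $D$ into itself. By Brouwer's fixed point theorem, $\pi\Psi y=\zeta$ for some $y\in D$.

*Step 3: there are $k$ separate corners.* Put $\epsilon=\delta(3k)^{-1/d}/16$. This lies in the range of (D2) when $k\le cn/\log n$. In the disc $\{\zeta\in\mathcal A:|\zeta-a|\le\delta/2\}$, take a maximal set with pairwise distances at least $8\epsilon$. By comparing volumes, it has at least $(\delta/(16\epsilon))^d=3k$ points. Each $\pi v$ with $v\in\mathcal N$ is at distance less than $4\epsilon$ from at most one of them. So there are $k$ points $\zeta_1,\dots,\zeta_k$ in the set at distance at least $4\epsilon$ from every $\pi v$.

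By Step 2, choose $\tilde y_m\in D$ with $\pi\Psi\tilde y_m=\zeta_m$. Since $\pi$ and $\Psi$ are 1-Lipschitz, the $\tilde y_m$ are $8\epsilon$-separated and $\phi(\tilde y_m)\ge4\epsilon$. The sets

$$I_m=\{i:y_i\in\mathcal A,\ |y_i-\tilde y_m|\le\epsilon\}$$

are disjoint, and each has at least $\rho n\epsilon^d$ elements.

Let $v_m=\Psi\tilde y_m/|\Psi\tilde y_m|$, which lies in $\mathcal V$. For $i\in I_m$, Step 1 gives $|\Psi y_i|^2\ge1+9\epsilon^2$. The component of $\Psi y_i$ orthogonal to $v_m$ has length at most $|\Psi y_i-\Psi\tilde y_m|\le\epsilon$. Consequently

$$|v_m'\Psi y_i|\ge\sqrt{1+8\epsilon^2}\ge1+3\epsilon^2.$$

*Step 4: some corner has little noise.* By (A.2) and disjointness, some $m$ satisfies $n^{-1}\sum_{i\in I_m}|P_{\mathcal V}\xi_i|^2\le C\nu^2$. Use $u=v_m$ in (A.1) and keep only the terms with $i\in I_m$. Since $\Psi y_i=\Phi_k\bar x(\lambda_i)$, (A.2) and the triangle inequality give

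$$\sqrt{G_{k+1}}\ge3\epsilon^2\sqrt{\rho\epsilon^d}-C\nu.$$

The claim follows because $\epsilon^{d+4}$ is a constant multiple of $k^{-\alpha}$. □

It remains to verify Property D. Put $f_j=\underline F_j/|\underline F_j|$. For $j\le r$, change the sign of $(u_j,\ell_j)$ if necessary so that $u_j'f_j\ge0$. This does not affect $\Pi_j$.

**(T7)** Under Assumptions 1 and 3, for $j\le r$,

$$|u_j-f_j|\xrightarrow{p}0,\qquad\|\eta\ell_j-\sqrt{\sigma_j}\,\underline\lambda_j\|_n\xrightarrow{p}0,$$

and $\hat v_j$, $\eta^2\kappa_j$ and $\eta^2\|R_{j-1}\|_n^2$ converge in probability to $\sigma_j$. Moreover, (D1) holds w.p.a.1 with $W=\operatorname{span}(u_1,\dots,u_r)$.

*Proof.* The $f_j$ are asymptotically orthonormal, and so are the $\underline\lambda_j/\sqrt n$. Suppose that

$$\Big\|\eta R_{j-1}-\sum_{l\ge j}\sqrt{\sigma_l}\,f_l\underline\lambda_l'\Big\|_n\xrightarrow{p}0,\tag{A.3}$$

which holds for $j=1$. Since $|S(x)-x|\le1$ and $\eta\to0$, uniformly over unit vectors $u$,

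$$\eta^2\|S(R_{j-1}'u)\|_n^2=\sum_{l\ge j}\sigma_l(u'f_l)^2+o_p(1).$$

The $\sigma_l$ are distinct and positive, so $|u_j-f_j|\xrightarrow{p}0$. The other limits follow from this and (A.3). Subtracting $\eta u_j\ell_j'$ gives (A.3) for $j+1$.

By (T2), $|Qu_j|\le\omega/\sqrt{\hat v_j}\le C\omega$ w.p.a.1. The Gram matrix of $u_1,\dots,u_r$ tends to $I_r$, so $\|QP_W\|\le C\omega$. Orthogonal projections of equal rank satisfy $\|(I-P_W)P\|=\|QP_W\|$. Since $\|F\Lambda'/\psi_T\|_n\le C/\eta$ w.p.a.1, (D1) follows. □

**(T8)** Let Assumptions 1 and 3 hold, and take $W$ from (T7). Let $\mathcal B\subset\mathbb R^r$ be a fixed closed ball on which each coordinate $z_j$ has a constant sign $s_j=\pm1$. Then w.p.a.1 the map $Y(z)=\Phi_r\bar x(z)\in W$ is affine on $\mathcal B$ and satisfies $u_r'Y(z)=s_r$. Uniformly on $\mathcal B$,

$$u_j'Y(z)=s_j-\sum_{l>j}\hat m_{jl}z_l+o_p(1),\qquad\hat m_{jl}=\langle b_j,\underline\lambda_l\rangle.\tag{A.4}$$

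Here $|\hat m_{jl}|\le1+o_p(1)$. Under Assumption 4a, $\hat m_{jl}\xrightarrow{p}m_{jl}$.

*Proof.* Let $\Gamma_{jl}=u_j'u_l$. For $j<l$ we have $R_{l-1}'u_j=b_j-\sum_{j<m<l}\Gamma_{jm}\ell_m$. Multiplying the identity in (T2) for step $l$ by $\eta u_j'$ gives

$$\eta^2\kappa_l\,\frac{\Gamma_{jl}}{\eta}=\langle b_j,\eta\ell_l\rangle-\sum_{j<m<l}\frac{\Gamma_{jm}}{\eta}\langle\eta\ell_m,\eta\ell_l\rangle.$$

Cauchy–Schwarz gives $|\hat m_{jl}|\le\|\underline\lambda_l\|_n=1+o_p(1)$. By (T7) and induction on $l$,

$$\Gamma_{jl}/\eta=\hat m_{jl}/\sqrt{\sigma_l}+o_p(1).\tag{A.5}$$

Define affine functions recursively by $t_j(z)=u_j'\bar x(z)-\sum_{l<j}\Gamma_{jl}t_l(z)-s_j$. By (T7), $\eta\,t_j(z)=\sqrt{\sigma_j}\,z_j+o_p(1)$ uniformly on $\mathcal B$. So w.p.a.1 each $t_j$ has sign $s_j$ throughout $\mathcal B$. By induction, step $j$ then subtracts exactly $t_j(z)u_j$ and leaves inner product $s_j$ with $u_j$. Thus $Y$ is affine and $u_j'Y=s_j-\sum_{l>j}\Gamma_{jl}t_l$. Together with (A.5), this gives (A.4).

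Finally, if $\lambda_{ij}\ne0$ and $b_{ji}\ne\operatorname{sgn}(\lambda_{ij})$, then $|\eta\ell_{ji}-\sqrt{\sigma_j}\lambda_{ij}|\ge\sqrt{\sigma_j}|\lambda_{ij}|$. The share of such $i$ is $o_p(1)$, by (T7) and because $\mu(0<|z_j|\le\tau)\to0$ as $\tau\downarrow0$. Under Assumption 4a, indices with $\lambda_{ij}=0$ contribute nothing to $\hat m_{jl}$. Cauchy–Schwarz and the law of large numbers give $\hat m_{jl}\xrightarrow{p}m_{jl}$. □

We also need a uniform law for the empirical measure $\mu_n$ of the $\lambda_i$. Let $\mathcal C$ be the class of subsets of $\mathbb R^r$ defined by at most three polynomial inequalities of degree at most two. It has finite VC dimension, so its shatter coefficient $\mathbb S(n)$ grows polynomially. Vapnik's relative deviation inequality (Anthony and Shawe-Taylor, 1993) states that

$$\Pr\left(\exists A\in\mathcal C:\ \mu(A)-\mu_n(A)>\tau\sqrt{\mu(A)}\right)\le4\,\mathbb S(2n)\exp(-n\tau^2/4).$$

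Hence w.p.a.1,

$$\mu_n(A)\ge\mu(A)/2\quad\text{for all }A\in\mathcal C\text{ with }\mu(A)\ge C\log n/n.\tag{A.6}$$

Being uniform, (A.6) also applies to sets that depend on the data.

**(T9)** Under Assumptions 1, 3 and 4, Property D holds w.p.a.1 with $k_0=r$.

*Proof.* Take $W$ from (T7), so that (D1) holds. Apply (T8) to a small ball $\mathcal B$ around $z^*$ that $\mu$ covers, and let $a=s_ru_r$. Then $Y(\mathcal B)\subset\mathcal A$. The coordinates $\chi(y)=(u_j'(y-a))_{j<r}$ preserve distances on $\mathcal A$ up to a factor $1+o_p(1)$. By (A.4) and Assumption 4c, uniformly on $\mathcal B$,

$$\chi_j(Y(z))=-\sum_{l>j}m_{jl}(z_l-z_l^*)+o_p(1).$$

For fixed $z_1$, this is an affine function of $(z_2,\dots,z_r)$. Its linear part converges to a triangular matrix, which is invertible by Assumption 4b.

Choose $\delta$ small and fixed, and let $z_1$ range over a small fixed interval around $z_1^*$. W.p.a.1 the following holds for all $y\in\mathcal A$ with $|y-a|\le\delta$ and all $\epsilon\le\delta$. For each such $z_1$, the preimage of the ball of radius $\epsilon/2$ around $\chi(y)$ lies in $\mathcal B$ and has $d$-dimensional volume at least $c\epsilon^d$. Integrating over $z_1$ gives

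$$\mu\{z\in\mathcal B:|Y(z)-y|\le\epsilon\}\ge c\epsilon^d.$$

These sets belong to $\mathcal C$, so (A.6) yields (D2). □

**(T10)** Under Assumptions 1 and 2, w.p.a.1, $G_1\ge c$ and Property D holds with $k_0=1$.

*Proof.* Here $\nu\xrightarrow{p}0$. Taking $u=f_1$ in (A.1) gives

$$G_1\ge\mathbb E\big[(\sqrt{\sigma_1}|z_1|/\eta_0-1)_+^2\big]-o_p(1).$$

The expectation is positive by Assumption 2. By (T2), $|Qu_1|\le C\nu$ w.p.a.1. Let

$$a=u_1,\qquad W=\operatorname{span}(u_1)\oplus(\operatorname{span}F\cap u_1^\perp).$$

Then $\dim W=r$ and $\|QP_W\|=|Qu_1|$, so (D1) follows as in (T7). The map $\bar x$ is a linear bijection onto $W$, and $|\bar x(z)|=(1+o_p(1))|\Sigma^{1/2}z|/\eta_0$ uniformly in $z$.

Take $\delta=1/2$. For $y$ and $\epsilon$ as in (D2), consider the cylinder

$$\{\tilde y+\tau a:\ \tilde y\in\mathcal A,\ |\tilde y-y|\le\epsilon,\ 0\le\tau\le1/2\}.$$

Its points have norm at most $\sqrt{13}/2<2$, and $\Pi_1$ maps $\tilde y+\tau a$ to $\tilde y$. Its preimage under $\bar x$ belongs to $\mathcal C$, lies in the ellipsoid of Assumption 2, and has volume at least $c\epsilon^d$. Now (A.6) yields (D2). □

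**Proof of Theorem 1.** Part a is the inequality $\eta^2G_k|Qu_k|^2\le\eta^2\nu^2$, which follows from (T2).

If $r=1$, taking $u=f_1$ in (A.1) gives $G_k\ge E_{k-1}$. So $E_k\le2\nu^2$ for $k\ge1$, by (T4). Splitting $u=Pu+Qu$ in (A.1) gives $\sqrt{G_{k+1}}\le\sqrt{E_k}+\nu\le(1+\sqrt2)\nu$. This proves part b.

For part c, the case $\nu>1$ follows from (T3). If $\nu\le1$, then (T4) and (T5) give

$$\frac1k\sum_{j=k+1}^{2k}G_j\le\frac{E_k}{k}+2\nu^2\le C\big(k^{-\alpha}+k^{-1}\nu^{8/(d+4)}+\nu^2\big).$$

The middle term equals $(k^{-\alpha})^{d/(d+4)}(\nu^2)^{4/(d+4)}$, which is at most $k^{-\alpha}+\nu^2$. Multiply by $\eta^2$. □

**Proof of Theorem 2.** For $k>k_0$, combine (T6) with (T9) or (T10) and multiply by $\eta^2$. For $k\le k_0$, (T7) or (T10) gives $G_k\ge c$ w.p.a.1. □

**Proof of Corollary 1.** For $g\ge g_0$ we have $k^*(g)\le(n\eta^2)^{1/\alpha}=o(n/\log n)$. By Theorem 2, for each fixed $A\ge1$ there is a $c_A>0$ such that w.p.a.1,

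$$\hat v_k\ge Ag\qquad\text{for all }g\ge g_0\text{ and }1\le k\le c_Ak^*(g).\tag{A.7}$$

This gives the lower bound in part a. For the upper bound, apply Theorem 1c with $k$ equal to a large constant times $k^*(g)$, rounded up. The block average is then below $g$, so $K(g)<2k$.

In the range of part b, with $c$ small, we have $\nu^2\le k^{-\alpha}$. Also $G_j\ge c'k^{-\alpha}$ for $j\le2k$ by Theorem 2, and $E_k\le Ck^{-4/d}$ by (T5). Let $\mathcal U=\operatorname{span}(F,u_{k+1},\dots,u_{2k})$, and apply (T1) to the points $P_{\mathcal U}x_i^{(k)}$. The projection $P_{\mathcal U}Q$ has rank at most $k$ and $\|QR_k\|_n\le\nu$, so

$$\sum_{j=k+1}^{2k}\frac1n\sum_i|\ell_{ji}|\le\frac1{2n}\sum_i\big(|P_{\mathcal U}x_i^{(k)}|^2-1\big)_+\le\sqrt{E_k}+\frac{E_k+k\nu^2}{2}\le Ck^{-2/d}.$$

Since $\hat\lambda_{ij}=\ell_{ji}/\sqrt{G_j}$ and $\alpha/2=1/2+2/d$, part b follows. □

**Proof of Theorem 3.** We have $V(k-1)-V(k)=\eta^2n^{-1}\sum_i((u_k'x_i^{(k-1)})^2-1)_+$, and therefore

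$$\hat v_k\le V(k-1)-V(k)\le\eta^2\|R_{k-1}\|_n^2.\tag{A.8}$$

The cross term in $V(0)$ is $O_p(\omega)$, so $V(0)\xrightarrow{p}\sigma_e^2+\sum_j\sigma_j$. By (A.8), (T7) and (T3), for each fixed $k$,

$$V(k)\xrightarrow{p}\sigma_e^2+\sum_{k<j\le r}\sigma_j.$$

As $g_{nT}\to0$, this gives $\hat k\ge r$ w.p.a.1.

a. For fixed $k>r$, (A.8) and (T3) give $\log V(r)-\log V(k)=O_p(\eta^2+\omega^2)=o_p(g_{nT})$. Hence $\hat k=r$ w.p.a.1.

b. Here $\nu\xrightarrow{p}0$. Choose a covered ball to which (T8) applies. Fix two interior points with different last coordinates $\tau_1$ and $\tau_2$. With $\hat m=\hat m_{r-1,r}$,

$$\tau_2(s_{r-1}-\hat m\tau_1)-\tau_1(s_{r-1}-\hat m\tau_2)=s_{r-1}(\tau_2-\tau_1).$$

By (A.4), w.p.a.1 we have $|u_{r-1}'Y|\ge c$ at one of the two points. Since $|u_r'Y|=1$ and the $u_j$ are asymptotically orthonormal, $|Y|\ge1+2c'$ there, for some $c'>0$. Let $v=Y/|Y|$ at that point.

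By (A.4), the affine map $Y$ has a bounded Lipschitz constant w.p.a.1. So $v'Y\ge1+c'$ on a ball of fixed radius around the point. W.p.a.1 this ball contains a share of the $\lambda_i$ that is bounded away from zero. Then (A.1) and (A.2), with $k=r$, give $\sqrt{G_{r+1}}\ge c-C\nu$. By (A.8), w.p.a.1,

$$\log V(r)-\log V(r+1)\ge\hat v_{r+1}/V(0)\ge c\eta^2>g_{nT}.$$

c. Apply (A.7) with $g=g_{nT}$ and $A=1+\sigma_e^2+\sum_j\sigma_j$. W.p.a.1, for every $k\le c_Ak^*(g_{nT})$,

$$\log V(k-1)-\log V(k)\ge\hat v_k/V(0)>g_{nT}.$$

So (3) is strictly decreasing over this range.

d. By (T7), $\tilde V(k)$ has the same limit as $V(k)$ for $k\le r$. For fixed $k>r$, (D1) gives, w.p.a.1,

$$0\le\tilde V(r)-\tilde V(k)\le(k-r)\|(I-P_W)X\|^2/(nT)\le C(k-r)\omega^2=o_p(g_{nT}).$$

The conclusion follows as in part a. □

**Proof of Theorem 4.** The symbols $R_k$, $G_k$, $P$, $Q$ and $n$ continue to refer to the original panel. Let $B$ be the $T\times q$ matrix of appended series divided by $\psi_T$. Put $\bar\nu^2=(\omega^2+3q/n)/\eta^2$. W.p.a.1, $\|\psi_TB\|_F^2\le3qT$, and hence $\|B\|_n\le\bar\nu$. By (A.7), w.p.a.1,

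$$G_k\ge4\bar\nu^2\qquad\text{for }k\le\bar k:=\lfloor c_{12}\,k^*(\omega^2+q/n)\rfloor.$$

*A family of directions that ignores the appended series.* Fix $k\le\bar k$ and write $R=R_{k-1}$. Let $p$ lie in the unit ball of the span of $F$, and let $0\le\tau\le1/(4\bar\nu^2)$. By (T2), the map

$$w\mapsto\tau n^{-1}QR\,S(R'(p+w))\tag{A.9}$$

is a contraction on the range of $Q$ with constant $\tau\nu^2\le1/4$. Call its fixed point $w_k(p,\tau)$. Let $\mathcal D$ be the set of all vectors $p+w_k(p,\tau)$, with $k\le\bar k$, that have norm at most 2. This set depends only on $(F,\Lambda,e)$.

W.p.a.1 we have $\|R\|_n\le C\sqrt T$, $\tau\le Cn$ and $\bar k\le n$. The contraction bound then shows that $w_k$ is bounded and Lipschitz in $(p,\tau)$, with constants at most a fixed power of $nT$. The parameter $(p,\tau)$ has dimension $r+1$, so $\mathcal D$ has an $(nT)^{-1}$-net with at most $(nT)^C$ points.

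Each column of $\psi_TB$ is $N(0,2I_T)$ and independent of $\mathcal D$. Apply a Gaussian union bound over the net and the columns, and use $\|\psi_TB\|_F^2\le3qT$ between net points. W.p.a.1, for every $v\in\mathcal D$, all entries of $B'v$ are at most $C\sqrt{\log(nT)}/\psi_T\le1$ in absolute value. Thus

$$S(B'v)=0\qquad\text{for all }v\in\mathcal D.\tag{A.10}$$

*Induction on $k$.* Suppose that the enlarged residual before step $k$ is $(R,B)$. Let $u$ be any maximizer for it, and put $p=Pu$, $w=Qu$ and $\ell_B=S(B'u)$. As in (T2),

$$\kappa u=n^{-1}\big(R\,S(R'u)+B\ell_B\big),\qquad\kappa\ge\|S(R'u)\|_n^2+\|\ell_B\|_n^2\ge G_k\ge4\bar\nu^2.$$

Put $\tau=1/\kappa$ and $v=p+w_k(p,\tau)$. The vector $w$ is a fixed point of (A.9) up to the error $\tau n^{-1}QB\ell_B$. Therefore

$$|u-v|\le\tfrac43\tau\bar\nu\|\ell_B\|_n\le\tfrac43\bar\nu/\sqrt\kappa\le\tfrac23,$$

and so $v\in\mathcal D$. By (A.10),

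$$\|\ell_B\|_n=\|S(B'u)-S(B'v)\|_n\le\bar\nu|u-v|\le\tfrac13\|\ell_B\|_n.$$

Hence $\ell_B=0$ at every maximizer. The enlarged objective is everywhere at least the original one, so the two problems have the same maximizers. The tie-breaking rule selects the same $u_k$, and the next residual is $(R_k,B)$. This proves part a.

For part b, the enlarged panel is a matrix of rank at most $r+1$ plus the error matrix $(e,\tilde e)$. The norm $N$ of the error matrix satisfies

$$N\le\omega\sqrt{nT}+O_p(\sqrt T+\sqrt q)=o_p(\sqrt{qT}).$$

Let $M$ project onto the first $r+1$ PC factors. By Weyl's inequality, $I-M$ maps the enlarged panel to a matrix of norm at most $N$. It therefore maps the low-rank part to a matrix of norm at most $2N$. That part has $q$ columns equal to $H$, so

$$T^{-1}|(I-M)H|^2\le4N^2/(qT)\xrightarrow{p}0.$$

Since $T^{-1}|H|^2\xrightarrow{p}1$, the claim follows. □
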